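# Tight Worst-Case Bounds on Abstraction Size for Büchi Specifications under Additive Noise with Convex Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Majumdar, Mallik, and Soudjani certify almost sure Büchi specifications of stochastic systems by a fixed point computation on a finite abstraction, and they propose multi-resolution abstractions as a way to scale. We determine how much any choice of partition can save in the worst case.

We fix the dimension $n\ge2$ and consider $L$-Lipschitz dynamics with additive noise whose density is bounded above and below on a convex support $D$. The target lies well inside a working region that is invariant under all inputs and winning, both with margin $\delta$. As $\delta\to0$, the worst-case size of the smallest certifying abstraction is $\Theta(\log(1/\delta))$ for $0<L<1$, $\Theta(1/\delta)$ for $L=1$, and $\Theta(1/v(\delta))$ for $L>1$. Here $v(\delta)$ is the least volume of a cap of $D$ of depth $\delta$. The lower bounds allow arbitrary Borel cells, and hyper-rectangles attain them.

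For $L>1$, adaptive partitions therefore beat the order $\delta^{-n}$ of uniform grids exactly when $D$ has no corner. They gain only a constant factor for box noise, whereas ellipsoidal noise needs $\Theta(\delta^{-(n+1)/2})$ cells. In the same class, the worst-case optimal expected time to reach the target is $\exp(\Theta(\log(1/\delta)/v(\delta)))$. For box noise and $n\ge3$, we also construct systems with uniformly bounded derivatives that need $\delta^{-(n-2)+\varepsilon}$ cells.

## 1 Introduction

A Büchi specification asks a system to return to a target set infinitely often. Under random disturbances this can hold almost surely (a.s.) even when it fails under worst-case disturbances, because a favorable sequence of noise values eventually occurs. Majumdar, Mallik, and Soudjani [11] turn this observation into a symbolic algorithm. They partition the state space, record which transitions between cells are possible and which are guaranteed to have positive probability, and evaluate a nested fixed point. Their experiments use uniform grids, and the running time rises steeply as the grid gets finer. They close by proposing multi-resolution abstractions as a remedy.

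We ask how many cells are needed when the partition is chosen as well as possible. We keep the noise fixed and measure difficulty by the margin $\delta$ with which the specification can be won. A uniform grid with $O(\delta^{-n})$ cells always suffices for Lipschitz dynamics. Since the noise is much larger than these cells, one might expect most of them to be unnecessary. We show that this depends on the shape of the noise support.

Our first contribution is an upper bound for Lipschitz dynamics and additive noise with a density bounded above and below on a convex body $D$. Let $v(\delta)$ be the least volume that a hyperplane cuts from $D$ at depth $\delta$. We show that a trajectory with margin $\delta$ can be shortened to $O(1/v(\delta))$ steps, and that fine cells are needed for progress only along a bounded number of such trajectories. If the working region is invariant under all inputs, $O(1/v(\delta))$ hyper-rectangles suffice. For ellipsoids this is $O(\delta^{-(n+1)/2})$. This is an existence result, and we do not bound the cost of finding the partition.

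Our second contribution is a matching lower bound for every such $D$ and every Lipschitz constant $L>1$, provided the target lies well inside the working region. It holds for systems with a single input and for cells of any shape. In particular, for box-shaped noise, which both case studies of [11] use, no partitioning scheme improves the worst-case order of the uniform grid. We also determine the order for $L\le1$, and, for $L>1$, the order of the logarithm of the worst-case waiting time for the target.

Our third contribution concerns smoothness. The systems in the lower bound have features at scale $\delta$. For box noise and $n\ge3$, we construct other systems, with all derivatives bounded independently of $\delta$, that still need $\delta^{-(n-2)+\varepsilon}$ cells. So the separation between boxes and ellipsoids persists for smooth dynamics when $n\ge6$.

We are not aware of earlier lower bounds of this kind for almost sure specifications. The method of [11] was extended to parity conditions in [10]. Adaptive partitions have been developed for non-stochastic systems [8], for finite-horizon stochastic problems [14], and, as a heuristic, for $\omega$-regular objectives [5]. Meng and Liu [12] prove robust completeness of stochastic abstractions, and Gracia and Lahijanian [6] study their convergence over finite horizons. The closest lower bounds are those of Delimpaltadakis and Gleizer [4], which concern the average finite-horizon accuracy of abstractions of deterministic systems. On waiting times, Zmarrou and Homburg [15] show that mean escape times of random diffeomorphisms with bounded noise grow faster than any polynomial near a bifurcation.

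Several of our tools are classical. Macbeath regions [9] and their comparison with caps [1] come from convex geometry, and our packing of half-size bodies is in the spirit of Danzer and Grünbaum [3]. We count cells as in a compressed quadtree [7] and encode stacks as Siegelmann and Sontag do [13].

## 2 Controlled Markov Processes with Additive Noise

### 2.1 Preliminaries

Let $n\ge2$. We write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^n$ and $\lambda$ for volume. A *box* is an axis-parallel hyper-rectangle with non-empty interior. For $A\subseteq\mathbb R^n$, let $A_\delta:=\{x\mid x+\delta\mathbb B\subseteq A\}$.

Fix a compact convex set $D$ with $\rho\mathbb B\subseteq D\subseteq R\mathbb B$, where $\rho>0$. For a unit vector $e$, let $a\in D$ maximize $\langle e,\cdot\rangle$. The *cap* of depth $t$ and the *minimal cap volume* are
$$C(e,t):=\{w\in D\mid \langle e,a-w\rangle\le t\},\qquad v(t):=\min_{|e|=1}\lambda(C(e,t)).$$
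The minimum exists because the volume is continuous in $e$. Homotheties centered at $a$ give two facts:
$$C(e,ct)-a\subseteq c\,(C(e,t)-a)\quad\text{for }c\ge1,\tag{1}$$
$$C(e,t)\text{ contains a ball of radius }\rho t/(2R)\quad\text{for }0<t\le2R.\tag{2}$$
A point $a\in D$ is a *corner* if there are a unit vector $e$ and $c>0$ with $|w-a|\le c\langle e,a-w\rangle$ for all $w\in D$.

**Proposition 1.** *As $\delta\to0$, we have $v(\delta)=\Omega(\delta^n)$ and $v(\delta)=O(\delta^{(n+1)/2})$. If $D$ has a corner, then $v(\delta)=\Theta(\delta^n)$. Otherwise $v(\delta)/\delta^n\to\infty$.*

Appendix A.1 gives the proof.

### 2.2 The system

Fix closed boxes $B\subseteq\mathcal S$, the *target* and the *working region*. Fix a probability density $t_w$ that vanishes outside $D$ and lies between two positive constants on $D$. A *system* $\Sigma$ consists of a finite input set $\mathcal U$ and a continuous map $f:\mathcal S\times\mathcal U\to\mathbb R^n$. It evolves by
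$$s(k+1)=f(s(k),u(k))+w(k),$$
where the $w(k)$ are independent with density $t_w$. A trajectory that leaves $\mathcal S$ moves to an absorbing state $\phi$. Policies may use the history and may randomize. We write $T_B$ for the first time at which the state is in $B$.

### 2.3 The abstraction

We recall the definitions of [11]. An *abstraction* consists of a finite partition of $\mathcal S$ into non-empty Borel *cells*, the state $\phi$, and two transition maps $\underline F\subseteq\overline F$ with the following properties.

- $\overline F(\hat x,u)$ contains every abstract state that some point of $\hat x$ enters with positive probability under $u$.
- Every member of $\underline F(\hat x,u)$ is entered under $u$ from all points of $\hat x$, with probability bounded away from zero.

Let $\underline B$ be the set of cells contained in $B$, and put
$$\mathit{Cpre}(Y):=\{\hat x\mid\exists u.\ \overline F(\hat x,u)\subseteq Y\},$$
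$$\mathit{Apre}(Y,Z):=\{\hat x\mid\exists u.\ \overline F(\hat x,u)\subseteq Y\wedge\underline F(\hat x,u)\cap Z\ne\emptyset\}.$$
The algorithm of [11] computes
$$\underline W:=\nu Y.\,\mu Z.\,\big[\underline B^c\cap(\mathit{Apre}(Y,Z)\cup\mathit{Cpre}(Z))\big]\cup\big[\underline B\cap\mathit{Cpre}(Y)\big],\tag{3}$$
together with a controller that satisfies $\square\lozenge B$ a.s. from every cell of $\underline W$. We say that the abstraction *certifies* a set if the cells of $\underline W$ cover it.

Our lower bounds hold for all abstractions. Our upper bounds use the *reach-set abstraction* of a partition, which is the Minkowski construction of [11] with exact nominal reachable sets. In it, $\overline F(\hat x,u)$ consists of the cells that meet $f(\mathrm{cl}\,\hat x,u)+D$, together with $\phi$ if this set leaves $\mathcal S$. The cells in $\underline F(\hat x,u)$ are those that meet $\bigcap_{s\in\mathrm{cl}\,\hat x}(f(s,u)+D)$ in positive volume.

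## 3 Problem Definition

**Winning with a margin.** For $\delta\ge0$, a *$\delta$-path* of length $k\ge0$ is a sequence $s_0,u_0,\dots,u_{k-1},s_k$ with $s_i\in\mathcal S$ and $s_{i+1}-f(s_i,u_i)\in D_\delta$.

**Definition 1.** Let $V\subseteq\mathcal S$ and $\delta>0$. A pair $(s,u)\in V\times\mathcal U$ is *safe* if $f(s,u)+D+\delta\mathbb B\subseteq V$. The set $V$ is *$\delta$-winning* if every $s\in V$ belongs to a safe pair and has a $\delta$-path to $B_\delta$ that uses only safe pairs.

Let $\mathcal K(L,\delta)$ be the class of systems in which each $f(\cdot,u)$ is $L$-Lipschitz in the Euclidean norm, $V=\mathcal S$ is $\delta$-winning, and all pairs are safe. Safety is automatic in this class, so the class isolates the cost of liveness. Theorem 4 treats systems in which safety matters.

**Remark 1.** Suppose that $f(\mathcal S,\mathcal U)+D$ lies in the interior of $\mathcal S$ and that every state is a.s. winning. Then a positive margin exists. Indeed, each state has a path of positive length to the interior of $B$ whose noise values are interior to $D$. Nearby states can join this path by changing its first noise value, and $\mathcal S$ is compact.

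**Problem 1 (Smallest Abstraction).** Let $N(\Sigma)$ be the least number of cells in an abstraction of $\Sigma$ that certifies $\mathcal S$. Determine
$$N(L,\delta):=\sup_{\Sigma\in\mathcal K(L,\delta)}N(\Sigma).$$

Throughout, $\delta$ is sufficiently small. Implied constants may depend on $D,t_w,\mathcal S,B$, and $L$, but not on $f$, $\mathcal U$, or $\delta$. The lower bounds need some room around the target.

**Assumption 1.** The box $B$ is centered at the origin, and for some $\sigma>0$ we have $B\subseteq\sigma\mathbb B$ and $(2\sqrt n\,\sigma+4R)\mathbb B\subseteq\mathcal S$.

**Theorem 1.** *Under Assumption 1,*
$$N(L,\delta)=\begin{cases}\Theta(\log(1/\delta))&\text{if }0<L<1,\\ \Theta(1/\delta)&\text{if }L=1,\\ \Theta(1/v(\delta))&\text{if }L>1.\end{cases}$$
*The lower bounds hold for systems with one input. The upper bounds hold for reach-set abstractions whose cells are boxes. With an additional factor $O(\log(1/\delta))$, they hold for dyadic boxes.*

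The dyadic boxes of level $j$ arise by cutting each side of $\mathcal S$ into $2^j$ equal parts. Boundaries are assigned so that the levels are nested partitions.

**Corollary 1.** *Let $L>1$ and let Assumption 1 hold. Uniform grids need $\Theta(\delta^{-n})$ cells in the worst case over $\mathcal K(L,\delta)$. We have $N(L,\delta)=o(\delta^{-n})$ if and only if $D$ has no corner.*

The same quantity governs how long an a.s. guarantee can take to be honored.

**Theorem 2.** *Let $L>1$ and let Assumption 1 hold. Then*
$$\sup_{\Sigma\in\mathcal K(L,\delta)}\ \sup_{s\in\mathcal S}\ \inf_{\text{policies}}\mathbb E_s[T_B]=\exp\left(\Theta\left(\frac{\log(1/\delta)}{v(\delta)}\right)\right).$$

For box noise, most of the lower bound survives a bound on all derivatives.

**Theorem 3.** *Let $n\ge3$, let $D$ be a box, and let $\varepsilon>0$. There are boxes $B\subseteq\mathcal S$, a constant $L$, and single-input systems $\Sigma_\delta\in\mathcal K(L,\delta)$ with*
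$$N(\Sigma_\delta)\ge\delta^{-(n-2)+\varepsilon}$$
*for all small $\delta$. Their dynamics are $C^\infty$, and the derivatives of each order are bounded independently of $\delta$.*

**A solution outline for Problem 1.** We compare the number of cells with the lengths of paths to the target. Section 4 shortens paths and builds an abstraction around a few short ones. Section 5 shows that a small abstraction forces short paths, and then constructs systems that have none from some states.

## 4 Construction of Small Abstractions

### 4.1 Shortening a path

For $w\in D$, the centered *Macbeath region* is $M(w):=(D-w)\cap(w-D)$. It is convex and symmetric about the origin. The first part of the next lemma is a form of the classical comparison between these regions and caps [1].

**Lemma 1.** *If $w\in D_\delta$, then $\lambda(M(w))\ge n^{-n}v(\delta)$ and $w+\frac12M(w)\subseteq D_{\delta/2}$.*

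Appendix A.2 gives the proof. The following proposition is the main step of the upper bound. It uses no regularity of $f$.

**Proposition 2.** *Let $s_0,u_0,\dots,s_k$ be a $\delta$-path with $f(s_i,u_i)+D\subseteq\mathcal S$ for all $i<k$. Then there is a $\delta/2$-path from $s_0$ to $s_k$ that uses only pairs of the given path and has length at most*
$$(4n)^n\,\lambda(\mathcal S)/v(\delta).$$

*Proof.* We always jump as far along the path as margin $\delta/2$ permits. Put $i_0:=0$. While $i_t<k$, let $c_t:=f(s_{i_t},u_{i_t})$, and let $i_{t+1}$ be the largest $j\le k$ with $s_j-c_t\in D_{\delta/2}$. Then $i_{t+1}>i_t$, so we obtain a $\delta/2$-path of some length $m$ that ends at $s_k$.

For $t<m$, let $w_t:=s_{i_t+1}-c_t\in D_\delta$ be the noise value of the *original* step, and define
$$E_t:=c_t+\tfrac12w_t+\tfrac14M(w_t).$$
We have $E_t\subseteq c_t+\frac12D\subseteq\mathcal S$, and Lemma 1 gives $\lambda(E_t)\ge(4n)^{-n}v(\delta)$. It remains to show that these sets are pairwise disjoint.

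Suppose that $t<r<m$ and
$$c_t+\tfrac12w_t+\tfrac14x=c_r+\tfrac12w_r+\tfrac14x'$$
with $x\in M(w_t)$ and $x'\in M(w_r)$. Then
$$s_{i_r+1}-c_t=\tfrac12\big(w_t+\tfrac12x\big)+\tfrac12\big(w_r-\tfrac12x'\big).$$
By Lemma 1 and the convexity of $D_{\delta/2}$, the right-hand side is in $D_{\delta/2}$. Since $i_r+1>i_{t+1}$, this contradicts the choice of $i_{t+1}$. ∎

Non-expanding dynamics admit shorter paths.

**Proposition 3.** *Let $\Sigma\in\mathcal K(L,\delta)$. Every state has a $\delta/2$-path to $B_\delta$ of length $O(1/\delta)$ if $L=1$, and of length $O(\log(1/\delta))$ if $L<1$.*

*Proof.* Let $k$ be the number of iterations of $d\mapsto\max\{0,Ld-\delta/2\}$ needed to bring $\operatorname{diam}\mathcal S$ to zero. It has the stated order.

Take a $\delta$-path from $s$ to $B_\delta$. If it is longer than $k$, start again at $s$ and copy the inputs and noise values of its last $k$ steps. Add to each noise value a correction of norm at most $\delta/2$ that moves the new state as close as possible to the copied state. This gives a $\delta/2$-path, which stays in $\mathcal S$ because all pairs are safe. The distance between the two paths is bounded by the iteration above, so their endpoints agree. ∎

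### 4.2 From short paths to few cells

**Proposition 4.** *Let each $f(\cdot,u)$ be $L$-Lipschitz and let $V$ be $\delta$-winning. Suppose that every state of $V$ has a $\delta/2$-path to $B_\delta$ of length at most $k$, where $k\ge1$, using only pairs that are safe for $V$ and $\delta$.*

1. *Some reach-set abstraction with $O(|\mathcal U|+k)$ cells certifies $V$. Its cells are finite unions of boxes.*
2. *If $V=\mathcal S$ and all pairs are safe, then $O(k)$ boxes suffice, and so do $O(k\log(1/\delta))$ dyadic boxes.*
3. *Some stationary policy has $\mathbb E_s[T_B]\le\exp(O(k\log(1/\delta)))$ for all $s\in V$.*

*Proof.* Call the boxes of the first dyadic level with diameter at most $\rho/(L+1)$ *coarse*. Call those of the first level with diameter at most $\delta/(2L+2)$ *fine*. There are $O(1)$ coarse boxes, and each fine box has volume $\Omega(\delta^n)$.

In each coarse box that meets $V$, choose one state of $V$ and one path from it as in the hypothesis. A *stone* is a fine box that contains a state of a chosen path. There are $O(k)$ stones.

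The *rank* of a stone is the least number of steps remaining at a visit of a chosen path to it. Assign to the stone the input used at such a visit. For rank zero, assign an input that is safe at the final state. Stones of rank zero lie in $B$.

We use three observations.

(a) If $(s,u)$ is safe, then $f(x,u)+D\subseteq V$ for all $x$ in the closure of the fine box of $s$. This holds because $|f(x,u)-f(s,u)|\le\delta$.

(b) Consider a stone of positive rank with input $u$. The stone visited next has smaller rank, and it lies in $f(x,u)+D$ for all $x$ in the closure of the first stone. Indeed, moving both ends of the step within the closures of their stones changes the noise value by at most $\delta/2$.

(c) If $(s,u)$ is safe, then a single stone lies in $f(x,u)+D$ for all $x$ in the closure of the coarse box of $s$. Indeed, $f(s,u)\in V$, so the coarse box of $f(s,u)$ contains a stone. Every point of that stone is within distance $\rho$ of $f(x,u)$.

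For (1), make each stone a cell. To each other fine box that meets $V$, assign an input that is safe at one of its points. Merge those of these boxes that have the same coarse box and the same input. The fine boxes that miss $V$, if there are any, form one more cell.

Let $Y$ be the set of cells that meet $V$. By (a), the assigned input keeps all $\overline F$-successors of such a cell in $Y$. Evaluate the inner fixed point of (3) at $Y$. The cells of $Y\cap\underline B$ enter immediately. All stones then enter by (b) and induction on the rank, and the merged cells enter by (c). Thus $Y$ is a post-fixed point of the outer operator, and $Y\subseteq\underline W$.

For (2), the same argument applies to every partition that refines the coarse boxes and has the stones among its cells. Starting from the coarse boxes, split a dyadic box whenever it properly contains a stone. This produces $O(k\log(1/\delta))$ boxes.

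To remove the logarithm, we show that a dyadic box with $j\ge1$ stones can be cut into at most $(2^n+2n)(2j-1)$ boxes, including the stones. Take the smallest dyadic sub-box that contains all its stones, and cut the remainder into at most $2n$ boxes. If $j=1$, we are done. Otherwise, split the sub-box into its $2^n$ children. At least two children contain stones, and induction gives the bound.

For (3), use the inputs assigned in (1). By (a), trajectories stay in $V$. By (b) and (c), from any state of $V$ they reach $B$ within $k+1$ steps with probability at least $(c\delta^n)^{k+1}$, for a constant $c>0$. Hence $\mathbb E_s[T_B]\le(k+1)(c\delta^n)^{-(k+1)}$. ∎

Propositions 2–4 prove the upper bounds of Theorems 1 and 2. They also give a bound that needs neither an invariant working region nor Assumption 1.

**Theorem 4.** *If each $f(\cdot,u)$ is $L$-Lipschitz, then every $\delta$-winning set is certified by a reach-set abstraction with $O(|\mathcal U|+1/v(\delta))$ cells, each a finite union of boxes.*

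## 5 Lower Bounds for Arbitrary Partitions

**Lemma 2.** *If an abstraction with $N$ cells certifies $\{s\}$, then $s$ has a $0$-path to $B$ of length less than $N$.*

*Proof.* Let $\emptyset=Z_0\subseteq Z_1\subseteq\cdots$ be the inner iterates of (3) at $Y=\underline W$. The absorbing state never enters them, so $Z_N=\underline W$. A cell of $Z_{j+1}$ either lies in $B$, or has an input under which each of its points enters a cell of $Z_j$ with positive probability. By induction, every point in a cell of $Z_j$ has a $0$-path to $B$ of length less than $j$. ∎

**Remark 2.** The proof only uses an ordering of the cells in which every point outside $B$ can move to an earlier cell. The lower bounds of Theorems 1 and 3 therefore apply to any method whose certificate supplies such an ordering. They also bound the number of inner iterations in (3).

### 5.1 Warm-up: non-expanding dynamics

In Sections 5.1–5.3 we use Assumption 1 and the following notation. Given orthonormal coordinates, let $Q:=\{y\mid |y_i|\le2\sigma\text{ for all }i\}$. Let $\pi$ be the nearest-point projection onto $Q$, which clips each coordinate. We call $y_n$ the *height* and $\{y\in Q\mid y_n=-2\sigma\}$ the *floor*.

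Let $a$ be a highest point of $D$, so that $\rho\le a_n\le R$. Put $\alpha:=2\delta/\rho\le1/2$. Convexity gives $(1-\alpha)a+2\delta\mathbb B\subseteq D$, and hence
$$(1-\alpha)a+\delta\mathbb B\subseteq D_\delta.\tag{4}$$
All maps below satisfy $|f(s)|\le2\sqrt n\,\sigma+2R$, so all pairs are safe.

*Proof of the lower bounds of Theorem 1 for $L\le1$.* Use the standard coordinates. Let $z$ be the lowest point of $B_\delta$ on the $n$-th axis, and define
$$f(s):=z+L(\pi(s)-z)-(1-\alpha)a.\tag{5}$$
By (4), a $\delta$-path can move from $s$ to any point within distance $\delta$ of $z+L(\pi(s)-z)$. It can therefore reach $z$, and the system is in $\mathcal K(L,\delta)$.

Let $g(s):=z_n-\pi(s)_n$. We have $g\ge\sigma$ on the floor and $g\le\delta$ on $B$. Each step from $s$ to $s'$ satisfies $g(s')\ge Lg(s)-\alpha R$. So a $0$-path of length $k$ from the floor to $B$ requires
$$L^k\sigma-\alpha R(1+L+\dots+L^{k-1})\le\delta.$$
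This forces $k=\Omega(\log(1/\delta))$ for $0<L<1$, and $k=\Omega(1/\delta)$ for $L=1$. Apply Lemma 2. ∎

The same example determines the cost of a *uniform grid*, which cuts each side of $\mathcal S$ into the same number of equal parts.

**Proposition 5.** *Under Assumption 1 and for $L\ge1$, the smallest certifying uniform grid has $\Theta(\delta^{-n})$ cells in the worst case over $\mathcal K(L,\delta)$.*

*Proof.* The fine boxes of Proposition 4 give the upper bound.

For the lower bound, take (5) with $L=1$, and suppose that a certifying grid has rows of height greater than $\alpha R$. Some cell lies in $B$. Let $t\ge-\sigma$ be the least height of the bottom face of such a cell. Every cell in a row below $t$ contains a point $s$ with $\pi(s)_n<t-\alpha R$, and all successors of this point have height less than $t$. By induction, no cell in these rows enters the inner iteration of (3), a contradiction. So the rows have height $O(\delta)$. ∎

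### 5.2 A maze for the noise

Now let $L>1$. We perturb a translation so that the state can gain height only near a long winding curve. Staying near the curve requires noise values in a small cap, and these values cannot carry the state far along it.

**Lemma 3.** *Let $e$ be a unit vector and let $a$ maximize $\langle e,\cdot\rangle$ on $D$. There are an orthonormal basis $e_1,\dots,e_n$ with $e_n=e$, and numbers $\ell_i\ge\delta$ with $\ell_n=\delta$, such that*
$$|\langle e_i,w-a\rangle|\le\ell_i\ \text{ on }C(e,\delta),\qquad \prod_i\ell_i=O\big(\lambda(C(e,\delta))\big).$$
*The implied constant does not depend on $e$.*

Appendix A.3 gives the proof. Apply the lemma to a direction that attains $v(\delta)$, and use the resulting coordinates. Put
$$\Lambda:=\frac{4R}{\rho\min\{L-1,1\}}\ge4,\qquad\tau:=\Lambda\delta,\qquad H_i:=9\Lambda^2\ell_i,\qquad J:=\lfloor\sigma/H_n\rfloor.$$
Note that $\alpha R\le\tau$.

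**The curve.** A *node* is a point $y\in Q$ with $y_i\in-2\sigma+H_i\{0,1,2,\dots\}$ for every $i$. The nodes form a grid graph. *Layer* $j$ consists of the nodes at height $-2\sigma+jH_n$.

Fix a path that visits each node of a layer once, by sweeping back and forth. Define a polygonal curve $\Gamma_0$ as follows. It starts in layer $0$, steps up, and sweeps layer $1$. It then steps up and sweeps layer $2$ in reverse order, and so on. After sweeping layer $J-1$, it steps up and ends. Its number of edges is
$$m\ge(J-1)\prod_{i<n}\frac{4\sigma}{H_i}=\Omega(1/v(\delta)).\tag{6}$$

The *roof* is $\{y\in Q\mid y_n\ge-2\sigma+JH_n\}$, and it contains $B$. Let $\Gamma$ be the union of the floor, $\Gamma_0$, and the roof. Define $\kappa:\Gamma\to[0,m]$ to be $0$ on the floor, to be $m$ on the roof, and to increase linearly by one along each edge of $\Gamma_0$. For $z,z'\in\Gamma$ we have:

- **(K1)** If $z'_n<z_n$, then $\kappa(z')\le\kappa(z)$.
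- **(K2)** If $z'_n\le z_n-H_n$ and $\kappa(z)<m$, then $\kappa(z')\le\kappa(z)-1$.
- **(K3)** If $|z_i'-z_i|<H_i$ for all $i$, then $|\kappa(z')-\kappa(z)|\le2$.

The first two hold because $\Gamma_0$ never descends. For (K3), two grid edges without a common node are at least $H_i$ apart in some coordinate $i$. So if both points are on $\Gamma_0$, they lie on equal or consecutive edges. If one point is on the floor, the other is on the floor or on the first edge. The roof is treated in the same way.

**The dynamics.** Define
$$\theta(y):=1-\alpha+2\alpha\min\{1,\operatorname{dist}(y,\Gamma)/\tau\},\qquad f(s):=\pi(s)-\theta(\pi(s))\,a.\tag{7}$$

**Lemma 4.** *The system (7) belongs to $\mathcal K(L,\delta)$.*

*Proof.* Its Lipschitz constant is at most $1+2\alpha R/\tau\le L$. The noise value $0\in D_\delta$ lowers $\pi(s)$ by at least $\rho/2$ or brings it to the floor. So every state has a $\delta$-path to a state $s$ with $\pi(s)\in\Gamma$.

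From such a state, (4) allows a step to any point of $\pi(s)+\delta\mathbb B$. The set $\Gamma$ is polygonally connected and contains the origin, which lies in $B_\delta$. Hence a $\delta$-path can follow $\Gamma$ to $B_\delta$. ∎

The *tube* is the set of $y\in Q$ with $\operatorname{dist}(y,\Gamma)<\tau$. Extend $\kappa$ to the tube by taking its largest value over the nearest points of $\Gamma$. The projections $y(k):=\pi(s(k))$ of a trajectory satisfy
$$y(k+1)=\pi\Big(y(k)+\big(1-\theta(y(k))\big)a+\big(w(k)-a\big)\Big).\tag{8}$$

**Lemma 5.** *Let $y$ and $y'$ be consecutive visits of (8) to the tube, with all noise values in $D$. Then $\kappa(y')\le\kappa(y)+2$. If, in addition, $\kappa(y)<m$ and the noise value applied at $y$ is outside $C(e,2H_n)$, then $\kappa(y')\le\max\{0,\kappa(y)-1\}$.*

*Proof.* If $y'$ is on the floor, then $\kappa(y')=0$. Assume that it is not. The floor lies in the tube, so no step between $y$ and $y'$ is clipped at the floor.

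Suppose that there are $r$ such steps, with noise values $w^1,\dots,w^r$, and let $d_j:=a_n-w^j_n\ge0$. The term $(1-\theta)a$ adds at most $\tau$ to the height in the first step. In every later step $\theta=1+\alpha$, so this term subtracts at least $2\delta$. Hence
$$y'_n\le y_n+\tau-2\delta(r-1)-\sum_jd_j.\tag{9}$$

Let $z,z'\in\Gamma$ be nearest points that realize $\kappa(y)$ and $\kappa(y')$. If $z'_n<z_n$, the first claim follows from (K1). Otherwise $y'_n\ge y_n-2\tau$. Then (9) gives $r\le1+3\Lambda/2\le2\Lambda$ and $d_j\le3\Lambda\delta$ for all $j$.

By (1) and Lemma 3, we get $|w_i^j-a_i|\le3\Lambda\ell_i$. Also $|(1-\theta)a_i|\le\tau\le\Lambda\ell_i$, and clipping does not increase the displacement in any coordinate. Therefore
$$|z_i'-z_i|\le2\Lambda\cdot4\Lambda\ell_i+2\tau<H_i$$
for all $i$, and (K3) proves the first claim.

If $d_1>2H_n$, then (9) gives $z_n'\le z_n+3\tau-2H_n\le z_n-H_n$. The second claim follows from (K2). ∎

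*Proof of the lower bound of Theorem 1 for $L>1$.* We have $\kappa=0$ on the floor and $\kappa=m$ on $B$. By Lemma 5, every $0$-path from the floor to $B$ has at least $m/2$ steps. Lemmas 2 and 4 and the estimate (6) finish the proof. ∎

Corollary 1 now follows from Theorem 1 and Propositions 1 and 5.

### 5.3 Waiting for the target

*Proof of the lower bound of Theorem 2.* Start the system (7) on the floor. Outside the tube, each step lowers the projection by at least $2\delta$ or brings it to the floor, so the tube is visited infinitely often. Let $\kappa_0=0,\kappa_1,\dots$ be the values of $\kappa$ at these visits. Let $j^*$ be the first index with $\kappa_{j^*}=m$. Then $j^*\le T_B$, and we may assume that $\mathbb E[T_B]$ is finite.

A noise value lies in $C(e,2H_n)$ with probability at most $p:=c\delta$, for a constant $c$. Put $\zeta:=(2p)^{-1/2}\ge2$. Condition on the history up to visit $j$, where $j<j^*$. By Lemma 5, the conditional expectation of $\zeta^{\kappa_{j+1}}$ is at most
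$$p\,\zeta^{\kappa_j+2}+\zeta^{\kappa_j-1}+1\le\zeta^{\kappa_j}+1.$$
Summing over the visits before $\min\{j,j^*\}$ gives $\zeta^m\,\mathbb P(j^*\le j)\le1+\mathbb E[j^*]$. Letting $j\to\infty$ and using (6), we obtain
$$\mathbb E[T_B]\ge\zeta^m-1=\exp\big(\Omega(\log(1/\delta)/v(\delta))\big).\qquad∎$$

### 5.4 Smooth dynamics

For Theorem 3 we replace the maze by a counter, stored in the digits of $n-2$ coordinates. With box noise, every successor is obtained from the largest possible successor by subtracting a non-negative vector. A checksum records these losses. After each increment of the counter, the system amplifies the checksum and tests it. A trajectory that has lost enough to corrupt a digit fails the test and must start again. Appendix A.4 gives the construction and the proof.

## 6 Examples

We evaluate Theorem 1 for $L>1$.

**Polytopes and ellipsoids.** Every vertex of a polytope is a corner, so polytopes give $N(L,\delta)=\Theta(\delta^{-n})$. The caps of a ball have volume $\Theta(\delta^{(n+1)/2})$, and an invertible affine map changes depths and volumes by bounded factors. So ellipsoids give $\Theta(\delta^{-(n+1)/2})$. By Proposition 1, these are the two extreme orders.

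**Products.** Let $D=D^1\times D^2$. Every cap of depth $\delta$ contains a product of caps of depth $\delta/2$. The cap in a direction $(e^1,e^2)/\sqrt2$, with $e^1,e^2$ unit vectors, lies in the product of the corresponding caps of depth $\sqrt2\delta$. By (1), minimal cap volumes therefore multiply, up to constants. In three dimensions we obtain:

| Noise support | Uniform grid | Best partition |
|---|---|---|
| Cube | $\Theta(\delta^{-3})$ | $\Theta(\delta^{-3})$ |
| Disc × interval | $\Theta(\delta^{-3})$ | $\Theta(\delta^{-5/2})$ |
| Ball | $\Theta(\delta^{-3})$ | $\Theta(\delta^{-2})$ |

**Intermediate exponents.** Let $D$ be the unit $\ell_p$-ball with $1<p\le2$. A cap in a coordinate direction has lateral widths $O(\delta^{1/p})$. Conversely, at a boundary point $a$ with outer unit normal $e$, Hölder continuity of the gradient gives
$$\|a+y\|_p^p\le1+c_a\langle e,y\rangle+C|y|^p,$$
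where $c_a$ is bounded away from zero. So every cap of depth $\delta$ contains a cylinder of height $\delta/2$ and radius $\Omega(\delta^{1/p})$. Hence $N(L,\delta)=\Theta(\delta^{-1-(n-1)/p})$, and every exponent between $(n+1)/2$ and $n$ occurs.

## 7 Future Work

Three questions remain open. First, our partitions are built from known paths to the target, and we do not know under which conditions they can be found at a cost close to their size. Second, for smooth dynamics with box noise, our bounds place the exponent between $n-2$ and $n$ without determining it. Third, we have treated only the under-approximation of [11]. The number of cells that its over-approximation needs to refute a specification is a separate problem.

## A Appendix

### A.1 Proof of Proposition 1

The lower bound is (2). For the upper bound, take $a\in D$ farthest from the origin. The cap of $D$ in direction $a/|a|$ lies in the cap of the same depth of the ball $|a|\mathbb B$. At a corner, the cap of depth $\delta$ has diameter $O(\delta)$, so $v(\delta)=O(\delta^n)$.

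Conversely, suppose that $\lambda(C(e^j,\delta_j))\le c\,\delta_j^n$ along a sequence $\delta_j\to0$. Pass to a subsequence with $e^j\to e$. By (1) and continuity, $\lambda(C(e,t))\le ct^n$ for every $t>0$.

For $t\le2R$, this cap contains a ball of radius $\Omega(t)$, with some center $o$. If it also contains $w$, then it contains a cone of volume $\Omega(t^{n-1}|w-o|)$. So the cap has diameter $O(t)$ for all $0<t\le2R$. This says that the maximizer of $\langle e,\cdot\rangle$ is a corner. ∎

### A.2 Proof of Lemma 1

We use Minkowski's theorem that a convex body $P\subset\mathbb R^n$ with centroid $z$ satisfies $z-P\subseteq n(P-z)$ [2]. Apply it to the polar body
$$P:=\{p\mid\langle p,x\rangle\le1\text{ for all }x\in D-w\}.$$
For every $p\in P$ there is then a $p'\in P$ with $-p=np'-(n+1)z$.

Let $e:=z/|z|$, or any unit vector if $z=0$, and let $x\in C(e,\delta)-w$. Since $w+\delta e\in D$, we have $\langle x,e\rangle\ge0$. So for every $p\in P$,
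$$\langle-x,p\rangle=n\langle x,p'\rangle-(n+1)\langle x,z\rangle\le n.$$
Thus $-x\in n(D-w)$. Also $x\in D-w\subseteq n(D-w)$. Hence $C(e,\delta)-w\subseteq nM(w)$, which gives the volume bound.

The second claim follows from
$$w+\tfrac12M(w)+\tfrac\delta2\mathbb B=\tfrac12(w+M(w))+\tfrac12(w+\delta\mathbb B)\subseteq D.\qquad∎$$

### A.3 Proof of Lemma 3

Let $P$ be the orthogonal projection of $C(e,\delta)-a$ onto $e^\perp$. For $i=1,\dots,n-1$, choose $p_i\in P$ at the greatest distance $d_i$ from the span of $p_1,\dots,p_{i-1}$. Orthonormalize these vectors to obtain $e_1,\dots,e_{n-1}$. Then $|\langle e_i,x\rangle|\le d_i$ on $P$. The set $P$ contains the simplex with vertices $0,p_1,\dots,p_{n-1}$, so its $(n-1)$-dimensional volume is at least $\prod_id_i/(n-1)!$.

By (2), the cap contains a ball of radius $r:=\rho\delta/(2R)$, so $d_i\ge r$. The length of the chord of the cap in direction $e$ is a concave function on $P$ whose maximum is at least $2r$. Its average is therefore at least $2r/n$, and
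$$\lambda(C(e,\delta))\ge\frac{2r}{n!}\prod_{i<n}d_i.$$
Take $\ell_i:=(2R/\rho)d_i$ for $i<n$. ∎

### A.4 Proof of Theorem 3

Let $m:=n-2$. Choose an integer $b\ge2$ so large that $\beta:=4b+1$ satisfies $m\log b/\log\beta>m-\varepsilon/2$. Put $\gamma:=\delta\log^2(1/\delta)$, and let $K$ be the largest integer with $4\gamma\beta^{K+1}\le1$. Then $K=O(\log(1/\delta))$, and for small $\delta$,
$$b^{mK}\ge\delta^{-m+\varepsilon/2}.\tag{10}$$

**Stacks.** Encode words over $\{1,\dots,b\}$ in $[0,1]$ as follows. The empty word has code $0$. *Pushing* the letter $j$ changes the code $x$ to $(4j+x)/\beta$, and *popping* it changes $x$ to $\beta x-4j$. Thus $\beta x\in[4j,4j+1]$, where $j$ is the top letter, with $j=0$ for the empty word.

Every test of our machine has a *narrow* and a *wide* form. The test "$x$ shows $j$" means $\beta x\in[4j-\frac12,4j+\frac32]$ in narrow form, and $\beta x\in(4j-1,4j+2)$ in wide form.

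**The machine.** A configuration consists of a mode and a vector $x\in\mathbb R^n$. The modes are $\mathsf{out}(i,c)$, $\mathsf{back}(i,c)$, $\mathsf{audit}(c)$, and $\mathsf{halt}$, where $1\le i\le m$ and $c\in\{0,1\}$ is a carry.

The coordinates $x_1,\dots,x_m$ are data registers, and $y:=x_{n-1}$ is a scratch register. The *balance* $h$ is the sum of all $n$ coordinates, except that $y$ is left out in audit modes. A rule prescribes the new mode, registers, and balance, and these determine the new $x_n$. Registers and balance are unchanged unless the rule mentions them. Each rule is therefore an affine map of $x$.

| Mode | Test | Action | New mode |
|---|---|---|---|
| $\mathsf{out}(i,c)$ | $x_i$ shows $j\ge1$ | pop $j$ from $x_i$; push $j'$ on $y$ | $\mathsf{out}(i,c')$ |
| $\mathsf{out}(i,c)$ | $x_i$ shows $0$ | $x_i:=0$ | $\mathsf{back}(i,c)$ |
| $\mathsf{back}(i,c)$ | $y$ shows $j\ge1$ | pop $j$ from $y$; push $j$ on $x_i$ | $\mathsf{back}(i,c)$ |
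| $\mathsf{back}(i,c)$, $i<m$ | $y$ shows $0$ | $y:=0$ | $\mathsf{out}(i+1,c)$ |
| $\mathsf{back}(m,c)$ | $y$ shows $0$ | $y:=h+\gamma$; $h:=0$ | $\mathsf{audit}(c)$ |
| $\mathsf{audit}(c)$ | $y\in[0,0.3]$ | $y:=4y$ | $\mathsf{audit}(c)$ |
| $\mathsf{audit}(c)$ | $y\in[0.9,1.1]$ | $y:=0$ | $\mathsf{out}(1,1)$ if $c=0$; $\mathsf{halt}$ if $c=1$ |

In the first row, $j'\in\{1,\dots,b\}$ and $c'\in\{0,1\}$ are defined by $j+c=j'+bc'$. The wide forms of the two audit tests are $y\in(-0.1,0.4)$ and $y\in(0.8,1.2)$. In each mode, the wide tests are pairwise disjoint.

Initially the mode is $\mathsf{out}(1,1)$, each data register encodes $1^K$, and $y=h=0$. A *round* consists of the $2m(K+1)$ steps in $\mathsf{out}$ and $\mathsf{back}$ modes that lead to the next audit. With exact arithmetic, a round adds one to a base-$b$ counter with $mK$ digits. The carry first survives to the audit in round $b^{mK}$.

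**Lossy runs.** A *lossy run* uses the wide tests, and it subtracts an arbitrary vector $\xi\ge0$ from $x$ after the initialization and after every rule. The *charge* of this loss is the sum of the coordinates of $\xi$ that occur in the balance of the new mode.

Divide the run into *periods*. A period begins with the initialization or with a step that enters an audit, and it ends just before the next step that enters an audit. At the end of a period, $-h$ equals its total charge.

*Claim.* As long as every period, including the current one, has charge at most $\gamma$, the rounds apply the same rules as with exact arithmetic, and the narrow tests of these rules hold.

We argue by induction over the steps. Consider a register during a round. Let $r\le K$ be the length of its exact word, and let $\eta$ be its error. Pushing and popping preserve $\beta^r|\eta|$, assigning $0$ resets it, and a loss $\xi_i$ increases it by at most $\beta^K\xi_i$.

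Each data register is reset in every round, and $y$ is reset on leaving an audit. So all losses on the register since its last reset or the initialization were charged, and they lie in at most two periods. Hence $|\eta|\le2\gamma\beta^K\le1/(2\beta)$. The correct narrow test therefore holds, and no other wide test does. This proves the claim.

*Every halting lossy run is long.* If $y\le0$ during an audit, then $y$ stays non-positive and the audit cannot be left. So a halting run has $h+\gamma>0$ just before each entry to an audit. All periods before its last audit thus have charge less than $\gamma$. By the claim, it performs $b^{mK}$ rounds.

*A halting run with a margin exists.* Choose the integer $I$ with $\delta/4<4^{-I}\le\delta$. Lose exactly $\delta$ in every coordinate at every step, with one exception: on entering an audit, reduce $y$ to $\delta/3+4^{-I}$. After $t$ multiplications, $y=\delta/3+4^{t-I}$. So the narrow audit tests hold, and the audit ends after $I$ multiplications.

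By induction and the claim, every period has $O(\log(1/\delta))$ steps and charge $O(\delta\log(1/\delta))\le\gamma/2$. The exceptional loss then lies in $[\gamma/2-2\delta,\gamma]$. So this run halts, satisfies all its narrow tests, and has all losses in $[\delta,\gamma]^n$. Its registers have absolute value at most $2$, and $|h|\le1$. Hence $\|x\|_\infty\le2n-1$ throughout.

**A smooth embedding.** In this part, vectors are compared coordinate by coordinate. Let $X:=[-2n,2n]^n$. Choose $A\ge2n$, independent of $\delta$, such that $[-A,A]^n$ contains the initial vector and the image of $X$ under every rule. Number the modes by integers $q$, and put
$$o_q:=q\,(3A,-3A,0,\dots,0).$$
Represent the configuration $(q,x)$ by $o_q+x$. Comparing the first two coordinates shows that
$$s\in o_q+X,\quad s'\in o_{q'}+[-A,A]^n,\quad s\le s'\quad\Longrightarrow\quad q=q'.\tag{11}$$
Choose a point $z$ strictly below all the cubes $o_q+[-A,A]^n$, and choose $A'$ such that these cubes lie in $z+[0,A']^n$.

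For a rule $r$ from $q$ to $q'$ with affine map $G_r$, put $g_r(s):=o_{q'}+G_r(s-o_q)$. Choose a smooth function $\chi_r:\mathbb R^n\to[0,1]$ with two properties:

- It equals $1$ at $o_q+x$ when $\|x\|_\infty\le2n-1$ and the narrow test holds.
- Its support lies in the set of $o_q+x$ for which $x$ is interior to $X$ and the wide test holds.

Let $g_0$ be the constant map whose value represents the initial configuration. Let $\mathbf 1:=(1,\dots,1)$, and let $\chi_0:\mathbb R^n\to[0,1]$ be smooth, supported in $z+(-2,0)^n$, and equal to $1$ at $z-\mathbf 1$. All these supports are disjoint. Define
$$g(s):=z+\sum_r\chi_r(s)\big(g_r(s)-z\big),$$
where the sum includes $r=0$.

The values of $g$ lie in $z+[0,A']^n$. Only $\gamma$ and the initial vector depend on $\delta$, and both are bounded. So each derivative of $g$ is bounded independently of $\delta$.

By changing the unit of length, we may assume that every side of $D$ has length at least $A'+2$. This changes the margin and the derivative bounds by constant factors, and the slack in (10) absorbs the former. Let $a$ be the upper corner of $D$, and put
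$$f:=g-a,\qquad B:=o_{\mathsf{halt}}+X.$$
Let $\mathcal S$ be a box that contains $z+[0,A']^n-a+D+\mathbb B$. Then $B\subseteq\mathcal S$ and all pairs are safe. Every step has the form $s'=g(s)-\xi$ with $\xi\ge0$, and every $\xi\in[\delta,A'+1]^n$ is allowed in a $\delta$-path.

From any state, one such step leads to $z-\mathbf 1$. From there, the halting run constructed above is a $\delta$-path to $B_\delta$. Hence the system is in $\mathcal K(L,\delta)$ for a constant $L$.

Finally, take a shortest $0$-path from $z-\mathbf 1$ to $B$, and consider its last state outside all the cubes $o_q+X$. At this state $g\le g_0$. By (11), the next state represents the initial configuration minus a loss.

Every later step goes from a state $s$ in a cube to a state $s'$ in a cube. Since $z$ is strictly below the cubes, $g(s)\ne z$, so $\chi_r(s)>0$ for exactly one rule $r$. Its wide test holds, and $s'\le g(s)\le g_r(s)$. By (11), this step applies $r$ with a loss.

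The final part of the path is therefore a halting lossy run, and it has at least $b^{mK}$ steps. Lemma 2 and (10) complete the proof. ∎
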